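# The Cost of Exactness in Deep Resistive Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep resistive networks (DRNs) are layered circuits of resistors and diodes that compute by settling to a steady state. Scellier and Mishra showed that a DRN with $2M$ hidden units approximates a ReLU network with $M$ neurons to any positive accuracy. We determine what it costs to make the error zero. Every ReLU network is implemented exactly by a DRN of the same depth. With one hidden layer and one output, however, the worst-case number of units is $2^{(1+o(1))M^2}$, and the function $\sum_{j=1}^M\max(0,x_j)$ already requires that many. With two hidden layers, a linear number of units is enough, whatever the depth of the ReLU network. The lower bound rests on a projective image of the hidden units that must have a separate extreme point for every Boolean threshold function of $M-2$ variables.

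## 1. Introduction

The energy consumed by machine learning has prompted a search for hardware in which physics carries out the computation. Networks of resistors and diodes are one candidate. Their steady state serves as the prediction, and their conductances can be trained with local rules (Scellier and Bengio, 2017; Kendall et al., 2020). Unlike a weight in a neural network, a resistor acts on both of its ends, so every node that reads a signal also disturbs it.

Scellier and Mishra (2023) proved that this disturbance does not prevent universal approximation. They assign two circuit units to each ReLU neuron and scale the conductances of layer $\ell$ by $\gamma^\ell$, in the spirit of Xie and Seung (2003). Feedback then causes an error of order $\gamma$, and they stress that the circuit only approximates the neural network. The theorem of van Waarde et al. (2026) on circuits without amplifiers is also an approximation theorem.

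Exact results are known in more permissive models. These include parametric optimization (Hempel et al., 2015), lifted energies for neural networks (Gu et al., 2018), circuits with ideal transformers (Dennis, 1959), and cascades of separate resistor–diode circuits (Chaffey, 2025). To our knowledge, neither an exact translation into DRNs nor a lower bound on its size was known.

In this paper, we show that the error can always be removed without adding a layer. For one hidden layer, the case used in the universal approximation theorem, the price is a jump from $2M$ units to $2^{(1+o(1))M^2}$ units. This is far more than the number of linear regions of the target, which is at most $2^M$. We prove both the upper and the lower bound, and we show that a second hidden layer brings the cost back to $O(M)$.

Several of our tools are classical. Alternating sums over subset sums, and point sets with no point alone on a line of prescribed direction, come from discrete tomography and ridge function interpolation (see Matoušek et al., 2008; Braess and Pinkus, 1993). Pairing $\max(0,t)$ with $\max(0,-t)$ is the concatenated ReLU of Shang et al. (2016). Representing signed weights by mirrored units is taken from Scellier and Mishra.

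## 2. Deep Resistive Networks

We use the model of Scellier and Mishra, with ideal elements and unrestricted gains. A DRN with $L$ layers has:

- input nodes held at potentials $\pm A^{(0)}x_1,\dots,\pm A^{(0)}x_q$;
- hidden layers $1,\dots,L-1$, whose units each have a diode to ground;
- a layer $L$ with one diode-free unit for each of the $r$ outputs.

Resistors, possibly of zero conductance, join consecutive layers. Each unit also has a leak resistor to ground and resistors to two bias sources of opposite signs. We do not count sources as units.

We assume that a path of resistors links every unit to a source or to ground. The dissipated power is then strictly convex, so the steady state, which minimizes it under the diode constraints, is unique. By Lemma 1 of Scellier and Mishra, the potentials satisfy

$$
d_kv_k=\phi_k\Big(\beta_k(x)+\sum_m g_{km}v_m\Big).\tag{1}
$$

Here $g_{km}=g_{mk}\ge0$ is the conductance between units $k$ and $m$, and $d_k\ge\sum_m g_{km}$ is the total conductance at $k$. The *drive* $\beta_k$ collects the contributions of the sources. It is affine in $x$ in layer 1 and constant in the other layers. The map $\phi_k$ is $\max(0,\cdot)$ for an excitatory unit, $\min(0,\cdot)$ for an inhibitory unit, and the identity for an output.

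Conversely, any such data with

$$
d_k>\sum_m g_{km}\quad\text{for all }k\tag{2}
$$

come from a DRN. With large enough gains and bias voltages, the conductances that produce $\beta_k$ sum to less than the slack in (2), and the leak makes up the difference. The convention that half the units of a hidden layer are excitatory can be met by adding units attached only to ground.

A DRN *implements* $f$ if its output equals $f(x)$ for every $x\in\mathbb R^q$. We call a DRN or a ReLU network *shallow* if it has one hidden layer and one output. We write $[t]_+=\max(0,t)$.

Let $T_n$ be the number of threshold functions on $\{-1,1\}^n$. These are the functions $\tau\mapsto\operatorname{sign}(\theta_0+\langle\theta,\tau\rangle)$ whose argument never vanishes on the cube. Zuev (1989) proved that $\log_2T_n=(1+o(1))n^2$.

**Theorem 1 (The cost of exactness).** *Let $N(M)$ be the least $N$ such that every shallow ReLU network with $M$ neurons, and any number of inputs, is implemented by a shallow DRN with at most $N$ hidden units. For $M\ge2$,*

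$$
T_{M-2}\le N(M)\le 6M\,2^{M^2}.
$$

*In particular, $N(M)=2^{(1+o(1))M^2}$. If the DRN may have two hidden layers, $8M+18$ hidden units suffice.*

The next section develops the three parts of this theorem.

## 3. Exact Implementation Through Cancellation of Feedback

We first reduce a shallow DRN to one scalar equation (Section 3.1). We then satisfy this equation for any shallow ReLU network (Section 3.2), and show that it cannot in general be done with much fewer terms (Section 3.3). Finally, we treat two or more hidden layers (Section 3.4). All proofs are in Appendix A.

### 3.1. The Equation of a Shallow DRN

**Lemma 1 (Equation of a shallow DRN).** *The output $F$ of a shallow DRN with $N$ hidden units satisfies*

$$
F(x)=\alpha_0(x)+\sum_{k=1}^{n}c_k\,\big|F(x)-\alpha_k(x)\big|,\qquad \sum_{k=1}^n|c_k|<1,\tag{3}
$$

*for some $n\le N$, real numbers $c_k$ and affine functions $\alpha_k$. Conversely, a function that satisfies (3) is implemented by a shallow DRN with at most $2n+2$ hidden units.*

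A shallow ReLU network has a similar form:

$$
f(x)=\alpha(x)+\sum_{j=1}^M\varepsilon_j|z_j(x)|,\qquad\varepsilon_j\in\{-1,1\},\tag{4}
$$

where $\alpha$ and the $z_j$ are affine. The difference is that the output appears inside every absolute value of (3). Its influence can be made small by taking $c_k$ small and $\alpha_k$ large, but it cannot be switched off.

### 3.2. Implementing a Shallow ReLU Network

Given (4), define for each $\sigma\in\{-1,1\}^M$

$$
\delta_\sigma=f-\alpha-\sum_{i=1}^M\sigma_iz_i .
$$

At every input, some $\delta_{\sigma^*}$ vanishes. Pairing the subsets that differ only in $\sigma^*$ therefore gives, for every $j$ and $t$,

$$
\sum_{S\subseteq\{-1,1\}^M}(-1)^{|S|}\,\Big|z_j+t\sum_{\sigma\in S}\delta_\sigma\Big|=0.\tag{5}
$$

The term with $S=\emptyset$ is $|z_j|$, and all other terms contain $f$. Thus (5) trades a neuron without feedback for many units with feedback. There are doubly exponentially many terms, but they depend on $S$ only through its Chow parameters (Chow, 1961), so most of them can be merged.

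**Theorem 2 (Exact implementation with one hidden layer).** *Every shallow ReLU network with $M\ge2$ neurons is implemented by a shallow DRN with at most $6M\,2^{M^2}$ hidden units.*

### 3.3. A Matching Lower Bound

Consider $f(x)=\sum_j[x_j]_+$. Because a hidden unit senses the output, the surface on which its diode switches bends from one orthant to the next. Some unit must then switch inside an orthant, where $f$ has no kink. A second unit has to cancel this kink, and it creates kinks in other orthants, which have to be cancelled in turn. After a projective change of coordinates, a collection of units closed under this process has the property in the next lemma.

**Lemma 2 (Sets with no point alone on a diagonal).** *Let $Y\subset\mathbb R^n$ be finite and nonempty. Suppose that for all $y\in Y$ and $\tau\in\{-1,1\}^n$, the line $y+\mathbb R\tau$ contains a second point of $Y$. Then $|Y|\ge T_{n-1}$.*

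The lemma is an instance of the standard count of extreme points by normal cones. The main work is to extract such a set from a circuit.

**Theorem 3 (Lower bound for one hidden layer).** *Let $M\ge2$ and $f=b+\sum_{j=1}^Mw_j[z_j]_+$, where all $w_j\ne0$ and the affine functions $z_j$ have linearly independent gradients. A shallow DRN that agrees with $f$ on a neighborhood of a common zero of the $z_j$ has at least $T_{M-2}$ hidden units.*

The hypothesis on $f$ holds for almost every shallow ReLU network with $2\le M\le q$. The theorem places no restriction on conductances, gains or diode orientations.

### 3.4. Implementing a ReLU Network With Two or More Hidden Layers

A second hidden layer allows a cheaper cancellation. Since $[p]_+-[-p]_+=p$, a neuron and its complement together feed a linear signal back to the preceding layer. Auxiliary units can complete this feedback to a multiple of the identity, which the total conductances then absorb.

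**Theorem 4 (Exact implementation in linear size).** *Consider a ReLU network with $L\ge2$ layers, $M$ hidden neurons in total and $r$ outputs.*

1. *If $L\ge3$, it is implemented by a DRN with $L$ layers and at most $8M+2r$ hidden units.*
2. *For every $L$, it is implemented by a DRN with two hidden layers and at most $8M+18r$ hidden units.*

**Corollary 5 (The functions implemented by DRNs).** *DRNs implement precisely the continuous piecewise linear functions with finitely many pieces. Two hidden layers suffice for all of them. One hidden layer does not suffice for the median of $0,x_1,x_2$.*

Brunck et al. (2026) recently proved that feedforward ReLU networks can also be reduced to two hidden layers. We do not use their theorem. In a DRN, the layers can simply be folded onto each other, which keeps the size linear.

## 4. An Example

Table 1 evaluates the bounds for a sum of $M$ rectifiers. The values of $T_n$ are the known enumerations (Muroga et al., 1970; OEIS A000609). With ten inputs, an exact shallow DRN already needs more than $10^{13}$ hidden units.

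**Table 1.** Hidden units for $f(x)=\sum_{j=1}^M[x_j]_+$ on $[-1,1]^M$.

| $M$ | One hidden layer, any positive error | One hidden layer, exact | Two hidden layers, exact |
|---|---|---|---|
| 6 | ≤ 12 | ≥ 1,882 | ≤ 66 |
| 8 | ≤ 16 | ≥ 15,028,134 | ≤ 82 |
| 10 | ≤ 20 | ≥ 17,561,539,552,946 | ≤ 98 |

## 5. Discussion

Theorems 2 and 4 turn the approximate translation of Scellier and Mishra into an exact one at every depth. For one hidden layer and $r$ outputs, we apply Theorem 2 to each output separately. Theorem 3 shows that the exponent $M^2$ is optimal, including its leading constant.

One consequence concerns fitting a target. Let $N$ be even with $2M\le N<T_{M-2}$. Shallow DRNs with $N$ hidden units approach the function of Table 1 arbitrarily closely, yet none of them attains it. Throughout this range of widths, no best approximation exists. The obstruction is specific to the wiring: it disappears with a second hidden layer, or with resistors inside the hidden layer (Appendix B).

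Our results have limits. The constructions assume ideal diodes and sufficiently large gains. The lower bound concerns zero error only, as it must when gains and conductances are unrestricted. We have not determined the cost when the input dimension is fixed and $M$ grows, or when a few unread units may be added to the output layer.

## Appendix A. Proofs

We prove the statements of Section 3 in order and deduce Theorem 1 at the end.

### A.1. Proof of Lemma 1

Let $g_k$ be the conductance between hidden unit $k$ and the output. Let $d$ and $b$ be the total conductance and the drive of the output. Ignore the units with $g_k=0$, and put $\alpha_k=-\beta_k/g_k$ and $\mu_k=g_k^2/d_k$. Eliminating the hidden potentials from (1) gives

$$
dF=b+\sum_k\mu_k\,\phi_k(F-\alpha_k).\tag{6}
$$

We have $\sum_k\mu_k\le\sum_kg_k\le d$. If both were equalities, no resistor would leave the set formed by the output and its neighboring units, contrary to our assumption. Hence $\sum_k\mu_k<d$.

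Substitute $\phi_k(t)=(t\pm|t|)/2$ in (6) and collect the terms linear in $F$. This yields (3) with

$$
|c_k|=\frac{\mu_k}{2d-\sum_m\mu_m},
$$

and these numbers sum to less than 1.

Conversely, assume (3), with all $c_k\neq0$, and put $s=\sum_k|c_k|$. Choose $\phi_k$ excitatory if $c_k>0$ and inhibitory otherwise, so that $c_k|t|=2|c_k|\phi_k(t)-|c_k|t$. With $\alpha_*=\alpha_0+\sum_k|c_k|\alpha_k$ and $\eta=(1-s)/2$, equation (3) becomes

$$
(1+s+\eta)F=\eta\,(F+\alpha_*/\eta)+\sum_{k=1}^n2|c_k|\,\phi_k(F-\alpha_k).
$$

Split the first term on the right using $t=\max(0,t)+\min(0,t)$. We obtain (6) with $n+2$ terms, $b=0$, $d=1+s+\eta$ and $\sum_k\mu_k=1+s<d$.

Choose $\rho>1$ with $\rho\sum_k\mu_k<d$, and set

$$
g_k=\rho\mu_k,\qquad d_k=\rho g_k,\qquad\beta_k=-g_k\alpha_k .
$$

Condition (2) holds. The output $F$ and the hidden potentials $v_k=\phi_k(F-\alpha_k)/\rho$ solve (1), so they form the steady state. There are at most $n+1$ units of each type, hence at most $2n+2$ after balancing the two types. ∎

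### A.2. Proof of Theorem 2

Write the network in the form (4) and let $t>0$. For nonempty $S$,

$$
z_j+t\sum_{\sigma\in S}\delta_\sigma=t|S|\,(f-\alpha_{j,S}),
\qquad
\alpha_{j,S}=\alpha+\frac1{|S|}\Big(\sum_{i=1}^M\sum_{\sigma\in S}\sigma_iz_i-\frac{z_j}{t}\Big),
$$

and $\alpha_{j,S}$ is affine. Solving (5) for $|z_j|$ and substituting in (4) gives

$$
f=\alpha+\sum_{j=1}^M\sum_{S\ne\emptyset}\varepsilon_j(-1)^{|S|+1}\,t|S|\;\big|f-\alpha_{j,S}\big|.
$$

For small $t$, the absolute values of the coefficients sum to less than 1. Merging terms with equal $\alpha_{j,S}$ preserves this property.

The function $\alpha_{j,S}$ is determined by $j$, by $|S|\in\{1,\dots,2^M\}$, and by the $M$ counts $|\{\sigma\in S:\sigma_i=1\}|\in\{0,\dots,2^{M-1}\}$. After merging, the number of terms is therefore

$$
n\le M\,2^M(2^{M-1}+1)^M=M\,2^{M^2}(1+2^{1-M})^M\le eM\,2^{M^2},
$$

where we used $M\le2^{M-1}$. Lemma 1 provides a DRN with at most $2n+2\le6M\,2^{M^2}$ hidden units. ∎

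### A.3. Proof of Lemma 2

For each pair $(y,\tau)$, fix $t(y,\tau)\ne0$ such that $y+t(y,\tau)\tau\in Y$.

A threshold function of $n-1$ variables can be written as $\tau\mapsto\operatorname{sign}\langle\theta,\tau\rangle$ on the face $\tau_n=1$, for every $\theta$ in some nonempty open subset of $\mathbb R^n$. Choose such a $\theta$ for which $\langle\theta,\cdot\rangle$ has a unique maximizer $y$ in $Y$. Then $t(y,\tau)\langle\theta,\tau\rangle<0$ for every $\tau$. The threshold function thus equals $-\operatorname{sign}t(y,\cdot)$ on that face, and is determined by $y$. Distinct threshold functions therefore give distinct points of $Y$. ∎

### A.4. Proof of Theorem 3

Suppose that a shallow DRN with $N$ hidden units agrees with $f$ near a common zero of the $z_j$.

**Step 1: a homogeneous identity.** Restrict the input to an $M$-dimensional affine subspace through this point on which the functions $|w_j|z_j/2$ are coordinates. Call these coordinates $x_1,\dots,x_M$. On this subspace, $f$ is an affine function plus

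$$
h(x)=\sum_{j=1}^M\varepsilon_j|x_j|,\qquad\varepsilon_j=\operatorname{sign}w_j .
$$

Subtracting that affine function from $F$ and from all the $\alpha_k$ in Lemma 1, we see that $h$ satisfies an equation (3) near $0$.

A term with $\alpha_k(0)\neq0$ equals $\pm c_k(h-\alpha_k)$ near $0$, with a fixed sign. Move the multiples of $h$ in these terms to the left. Since $\sum_k|c_k|<1$, the resulting coefficient of $h$ exceeds the sum of $|c_k|$ over the remaining terms. Divide by it, merge terms with equal $\alpha_k$, and delete zero coefficients. We obtain a set $P\subset\mathbb R^M$ with $|P|\le N$ and a vector $a$ such that

$$
h(x)=\langle a,x\rangle+\sum_{p\in P}c_p\,\big|h(x)-\langle p,x\rangle\big|,
\qquad c_p\ne0,\quad\sum_{p\in P}|c_p|<1.\tag{7}
$$

There is no constant term because $h(0)=0$. Both sides are positively homogeneous, so (7) holds on all of $\mathbb R^M$. The passage from (3) to (7) used only that $h$ is continuous and positively homogeneous.

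**Step 2: every spurious kink has a partner.** For $\sigma\in\{-1,1\}^M$, let $O_\sigma$ be the open orthant where $\varepsilon_j\sigma_jx_j>0$ for all $j$. On $O_\sigma$ we have $h(x)=\langle\sigma,x\rangle$ and

$$
h(x)-\langle p,x\rangle=\langle\sigma-p,x\rangle=\sum_j\kappa_j(p,\sigma_j)\,|x_j|,
\qquad\kappa_j(p,s):=\varepsilon_j(1-sp_j).
$$

Say that $p$ *cuts* $\sigma$ if the numbers $\kappa_j(p,\sigma_j)$ include a positive one and a negative one. Equivalently, $p\neq\sigma$ and the hyperplane $(\sigma-p)^\perp$ meets $O_\sigma$.

We claim that if $p\in P$ cuts $\sigma$, then there is $p'\in P$ with

$$
p'=\sigma+\lambda(p-\sigma),\qquad\lambda\notin\{0,1\}.\tag{8}
$$

Suppose not. Then no other point of $P\setminus\{\sigma\}$ defines the same hyperplane. We can therefore choose a point of $O_\sigma\cap(\sigma-p)^\perp$ that lies on none of the other hyperplanes. At this point, the term of (7) indexed by $p$ is not differentiable. All the other terms are differentiable there, including a possible term indexed by $\sigma$, which vanishes on $O_\sigma$. So is $h$, which is a contradiction.

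The point $p'$ in (8) also cuts $\sigma$, since it defines the same hyperplane as $p$.

**Step 3: some point cuts some orthant.** If each function $h-\langle p,\cdot\rangle$ with $p\in P$ were everywhere nonnegative or everywhere nonpositive, (7) would make $(1-\sum_p\pm c_p)h$ linear. This is impossible, because the factor is positive and $h$ is not linear.

Hence, for some $p\in P$, the $2M$ numbers $\kappa_j(p,\pm1)$ include both signs. We may take the positive and the negative number to have different indices $j$. Indeed, suppose they share an index, and let $i$ be another index. Since $\kappa_i(p,1)+\kappa_i(p,-1)=2\varepsilon_i$, one of these two numbers is nonzero, and it can replace the number of the same sign.

Thus $p$ cuts some $\sigma$, and in particular $p_j\ne\sigma_j$ for some $j$. Permuting and reflecting coordinates preserves the form of $h$, so we may assume that $j=M$ and $\sigma_M=1$. The following set is then nonempty:

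$$
X=\big\{p\in P:\ p_M\ne1\text{ and }p\text{ cuts }(\tau,1)\text{ for some }\tau\in\{-1,1\}^{M-1}\big\}.
$$

**Step 4: each point of $X$ cuts many orthants.** Let $p\in X$. The number $\kappa_M(p,1)$ is nonzero. As $p$ cuts some $(\tau,1)$, there are $i<M$ and $s\in\{-1,1\}$ such that $\kappa_i(p,s)$ has the opposite sign. Then $p$ cuts every $(\tau,1)$ with $\tau_i=s$. Consequently, for every $\tau\in\{-1,1\}^{M-1}$, the point $p$ cuts at least one of $(\tau,1)$ and $(-\tau,1)$.

**Step 5: sending a face of the cube to infinity.** Define

$$
\pi(p)=\frac{(p_1,\dots,p_{M-1})}{p_M-1},\qquad Y=\pi(X)\subset\mathbb R^{M-1}.
$$

Suppose that $p\in X$ cuts $\sigma=(\tau,1)$, and let $p'$ be as in (8). Then $p'_M-1=\lambda(p_M-1)\ne0$ and $p'$ cuts $\sigma$, so $p'\in X$. Moreover,

$$
\pi(p')=\pi(p)+\frac{1-\lambda}{\lambda(p_M-1)}\,\tau,
$$

and the coefficient of $\tau$ is nonzero. The vectors $\tau$ and $-\tau$ span the same line, so Step 4 shows that $Y$ satisfies the hypothesis of Lemma 2 with $n=M-1$. Therefore

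$$
N\ge|P|\ge|Y|\ge T_{M-2}.\qquad∎
$$

### A.5. Proof of Theorem 4

Write the ReLU network as

$$
s^{(0)}=x,\qquad p^{(\ell)}=W_\ell s^{(\ell-1)}+b_\ell,\qquad s^{(\ell)}=[p^{(\ell)}]_+\quad(1\le\ell<L),
$$

with output $y=W_Ls^{(L-1)}+b_L$. For $\theta>0$, multiply $W_1$ by $\theta^{1-L}$, each other $W_\ell$ by $\theta$, and each $b_\ell$ by $\theta^{\ell-L}$. The output is unchanged, and $W_2,\dots,W_L$ are now $O(\theta)$ as $\theta\to0$. Assume first that $L\ge3$.

**Step 1: a symmetric system.** For $1\le\ell<L$, let $\lambda_\ell$ be the largest eigenvalue of $W_{\ell+1}^\top W_{\ell+1}$, and put

$$
Q_\ell=\big(\lambda_\ell I-W_{\ell+1}^\top W_{\ell+1}\big)^{1/2}=O(\theta).
$$

Introduce the variables

$$
n^{(\ell)}=\big[-W_\ell s^{(\ell-1)}-b_\ell\big]_+,\qquad u_\pm^{(\ell)}=\big[\pm Q_\ell s^{(\ell)}\big]_+ .\tag{9}
$$

Reading $s^{(L)}-n^{(L)}$ as $y$, we have

$$
R^{(\ell)}:=W_{\ell+1}^\top\big(s^{(\ell+1)}-n^{(\ell+1)}-b_{\ell+1}\big)+Q_\ell^\top\big(u_+^{(\ell)}-u_-^{(\ell)}\big)=\lambda_\ell s^{(\ell)} .
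$$

Since $(1+\lambda)[p]_+=\big[p+\lambda[p]_+\big]_+$ for $\lambda\geq0$, it follows that

$$
(1+\lambda_\ell)\,s^{(\ell)}=\big[W_\ell s^{(\ell-1)}+b_\ell+R^{(\ell)}\big]_+ .\tag{10}
$$

Insert the definition of $R^{(\ell)}$ in (10). Together with (9) and the equation for $y$, this gives a system of the form (1), with all $d_k\ge1$ and with a signed matrix $C=O(\theta)$ in place of $g$. The matrix $C$ is symmetric: each coupling $\pm W_{\ell+1}$ or $\pm Q_\ell$ from $s^{(\ell)}$ to another variable is matched by its transpose in $R^{(\ell)}$.

**Step 2: nonnegative conductances.** Replace each scalar variable $v_k$ by two units $k^+$ and $k^-$, with potentials $\pm v_k$, drives $\pm\beta_k$ and total conductance $d_k$. For a rectified variable, $k^+$ is excitatory and $k^-$ is inhibitory. Set

$$
g_{k^+m^+}=g_{k^-m^-}=[C_{km}]_+,\qquad g_{k^+m^-}=g_{k^-m^+}=[-C_{km}]_+ .
$$

These potentials satisfy (1).

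This step creates $r$ unwanted linear units, with potentials $-y_i$. Replace each by one excitatory and one inhibitory unit, both having the same drive, total conductance and connections as the unit they replace. Their potentials are $\max(0,-y_i)$ and $\min(0,-y_i)$, which sum to $-y_i$. The equations of their neighbors therefore still hold, with the same $d_k$.

All conductances between units are $O(\theta)$ and all $d_k\ge1$, so (2) holds for small $\theta$.

**Step 3: layers.** Put the units for $s^{(\ell)}$ and $n^{(\ell)}$ in layer $\ell$. For $\ell\le L-2$, put those for $u_\pm^{(\ell)}$ in layer $\ell+1$. The units for $u_\pm^{(L-1)}$ and those replacing $-y$ are connected only to layer $L-1$, and we put them in layer $L-2\ge1$.

Resistors now join only consecutive layers, only the drives of layer 1 depend on $x$, and layer $L$ contains only $y$. There are eight hidden units per neuron and two per output, arranged in excitatory–inhibitory pairs. This proves part 1.

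**Step 4: folding.** If $L$ is odd, merge the odd hidden layers into layer 1 and the even hidden layers into layer 2. Inputs touch only layer 1, outputs touch only layer 2, and every resistor between hidden units joins the two layers. The result is a DRN with the same equations.

If $L$ is even, including $L=2$, first append $2r$ neurons that compute $[y]_+$ and $[-y]_+$, and output their difference. The count becomes $8(M+2r)+2r=8M+18r$. This proves part 2. ∎

### A.6. Proof of Corollary 5

For each on/off pattern of the diodes, the solutions $(x,v)$ of (1) form a closed polyhedron. Since $v$ is unique given $x$, it is affine in $x$ on each of these polyhedra. Their projections are finitely many closed polyhedra that cover $\mathbb R^q$, so the output is continuous and piecewise linear.

Conversely, every such function is computed by a ReLU network (Arora et al., 2018, Theorem 2.1), and Theorem 4 applies.

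The median $h$ of $0,x_1,x_2$ is continuous, positively homogeneous and odd. If a shallow DRN implemented it, it would satisfy (7). Every absolute value in (7) would be an even function of $x$. Taking odd parts would give $h(x)=\langle a,x\rangle$, which contradicts $h(1,0)=h(0,1)=0$ and $h(1,1)=1$. ∎

### A.7. Proof of Theorem 1

The upper bound is Theorem 2. The lower bound is Theorem 3 applied to $\sum_{j=1}^M[x_j]_+$. Zuev's theorem gives $\log_2T_{M-2}=(1+o(1))M^2$. The last assertion is part 2 of Theorem 4 with $r=1$. ∎

## Appendix B. Lateral Resistors

If resistors are allowed inside the hidden layer, the $2M$ units of Scellier and Mishra suffice for exactness. Let $f=b+\sum_jw_j[z_j]_+$ and $\theta>0$. For each $j$, take an excitatory unit with $\beta_k=z_j/\theta$ and $g_k=\theta[w_j]_+$, and an inhibitory unit with $\beta_k=-z_j/\theta$ and $g_k=\theta[-w_j]_+$. The potentials $v_k=\phi_k(\beta_k)$ satisfy

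$$
\sum_kv_k=0,\qquad f=b+\sum_kg_kv_k .
$$

Let $K=\max_kg_k^2$. Join unit $k$ to the output with conductance $g_k$, and to every other hidden unit $m$ with conductance $K-g_kg_m\ge0$. The two identities give

$$
g_kf+\sum_{m\ne k}(K-g_kg_m)v_m=g_kb-(K-g_k^2)v_k .
$$

Give unit $k$ the drive $\beta_k-g_kb$ and the total conductance $1-K+g_k^2$. Give the output the drive $b$ and the total conductance $1$. For small $\theta$, condition (2) holds and $(v,f)$ solves (1). The circuit therefore implements $f$ exactly.
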